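# The Worst-Case False Elimination Rate of Parallel Adaptive Survivor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bi-PASS procedure screens simulated systems by comparing each one with the average of the survivors. Its published finite-sample guarantee assumes equal means and equal variances, and asserts that the expected false elimination rate is at most $\alpha$, the probability that one Brownian motion crosses the elimination boundary. We remove both assumptions without changing the procedure. For the boundary used in bi-PASS, the worst-case probability of eliminating a best system is $\alpha+\alpha^{2+o(1)}$ as $\alpha\to0$. The worst case is taken over all numbers of systems, means, variances below a known bound, and inspection times. The excess over $\alpha$ can be positive even under equal means, so the published bound does not hold as stated. We also give an explicit wider boundary, independent of the number of systems, that meets any prescribed error level and allows systems to be out of sync.

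**Keywords:** stochastic simulation • ranking and selection • sequential screening • selection bias

## 1. Introduction

We study the screening of $k$ simulated systems with unknown means $\mu_1,\ldots,\mu_k$, where $k$ may be in the millions and larger means are better. The bisection version of parallel adaptive survivor selection (bi-PASS), due to Pei et al. (2022), discards a system when its sample mean falls far enough below the average of the surviving sample means. Its attraction is that the boundary defining "far enough" does not grow with $k$.

Theorem 1 of Pei et al. (2022) supports this design when all systems have the same mean and variance. It states that a system is then eliminated with probability at most $\alpha$, just as if the best mean were known. Screening is only useful, however, when the means differ. The survivors may then be a vanishing fraction of the original systems, retained partly for their luck. It is not evident that their average can be controlled uniformly in $k$.

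We show that it can, and we determine the order of the resulting error. *For the boundary used in bi-PASS, the worst-case false elimination probability over all $k$ and all configurations is $\alpha+\alpha^{2+o(1)}$.* The second term cannot be dropped. Survivor bias pushes the error above $\alpha$ even in the equal means setting of the original theorem. Because the expansion concerns small $\alpha$, we also give an explicit boundary that works at every error level.

Section 2 reviews related work, and Section 3 defines the model. Section 4 states the main theorem, Section 5 gives the explicit guarantee, and Section 6 concludes. The longer proofs are in the appendix.

## 2. Background

The survivor selection framework was proposed by Pei et al. (2018) and evaluated empirically by Pei et al. (2020). Fan et al. (2024) survey the surrounding literature. Zhao and Eckman (2026) regard bi-PASS as arguably the state of the art in adaptive screening and note that it is implemented in commercial software.

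The closest results to ours remain those of Pei et al. (2022). Their Theorems 1 and 2 assume equal means and a common variance. Their Theorem 3 and Corollary 2 allow out-of-sync systems, and the corollary allows unequal means and variances. However, these last two results let $k\to\infty$, use finitely many inspections, and keep all $k$ systems in the average, so survivor bias does not arise. We know of no earlier guarantee for bi-PASS that covers unequal means with elimination and is uniform in $k$.

Other procedures handle large $k$ differently. The indifference-zone-free procedure of Fan et al. (2016), from which bi-PASS takes its boundary, divides the error probability among $k-1$ pairwise comparisons. Median elimination (Even-Dar et al. 2006) and knockout tournaments (Zhong and Hong 2022) avoid this division, but they work in rounds and require an optimality tolerance.

Our analysis uses time inversion, which turns the drift of a Brownian motion into its starting point. Hummel and Jaffe (2023) use the same classical device to couple Brownian motions with different drifts. The feedback behind our lower bound, in which each removal moves the survivors toward the boundary, resembles that in the particle systems of Nadtochiy and Shkolnikov (2019). We also use standard Gaussian inequalities and the mixture martingale of Robbins (1970).

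## 3. Preliminaries

We keep the Brownian output model of Pei et al. (2022).

**Assumption 1.** *The cumulative output of system $i$ is $\mathcal B_i(t)=\mu_it+\sigma_iW_i(t)$, where $W_1,\ldots,W_k$ are independent standard Brownian motions and $0<\sigma_i\le1$. System 1 satisfies $\mu_1=\max_i\mu_i$.*

Any known upper bound on the variances can be scaled to one. The individual variances need not be known, and ties for the best are allowed.

**Assumption 2.** *The boundary $g:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing, and $g(t)/t$ is nonincreasing.*

For a standard Brownian motion $W$, define
$$\tau=\inf\{t:W(t)\le-g(t)\},\qquad \alpha(g)=\Pr\{\tau<\infty\},\qquad m(g)=\mathrm E\sup_{t>0}\frac{|W(t)|}{g(t)}.$$
The boundary used in bi-PASS is
$$g_c(t)=\sqrt{[c+\log(t+1)](t+1)},\qquad c>0.$$
It satisfies Assumption 2, and we write $\alpha_c=\alpha(g_c)$.

Synchronized bi-PASS inspects the systems at deterministic times $0<t_1<t_2<\cdots$. Let $Q(t)$ be the set of contenders, meaning the systems not eliminated before time $t$. At an inspection time $t$, contender $i$ is eliminated if
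$$\mathcal B_i(t)-t\widehat\mu(t)\le-g(t),\qquad\text{where}\quad \widehat\mu(t)=\frac1{|Q(t)|}\sum_{j\in Q(t)}\frac{\mathcal B_j(t)}t. \tag{1}$$
We call $\widehat\mu$ the estimated standard.

**Definition 1.** The *worst-case false elimination probability* $\mathcal E(g)$ is the supremum of $\Pr\{\text{system 1 is ever eliminated}\}$ over all $k$, all configurations satisfying Assumption 1, and all sequences of inspection times.

The expected false elimination rate (EFER) is the expected fraction of best systems that are eliminated. Any best system can be labeled 1, so $\mathrm{EFER}\le\mathcal E(g)$.

## 4. EFER for Synchronized bi-PASS with Arbitrary Means

### 4.1. The Worst Case

We prove the following in Appendices A.2 and A.3.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

(a) *As $c\to\infty$,*
$$\mathcal E(g_c)=\alpha_c+\alpha_c^{\,2+o(1)}.$$

(b) *For every $c$ with $\alpha_c<1/2$, there are $k$ and $\Delta>0$ such that bi-PASS with boundary $g_c$, equal means, unit variances, and inspection times $\Delta,2\Delta,\ldots$ has $\mathrm{EFER}>\alpha_c$.*

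(c) *There are absolute constants $m_0,\gamma>0$ such that every boundary with $m(g)\le m_0$ satisfies*
$$\mathcal E(g)\le\alpha(g)+\alpha(g)^{1+\gamma}.$$

The lower bound in (a) is attained with equal means, so that configuration is least favorable to the stated order. Part (c) shows that first-order validity is not special to $g_c$. For instance, it covers every sufficiently large multiple of a boundary with $m(g)<\infty$.

**Remark 1.** Part (b) contradicts Theorem 1 of Pei et al. (2022) as stated. The boundary $g_c(\Delta t)/\sqrt\Delta$ is increasing and sublinear, and its crossing probability is $\alpha_c$, so it satisfies their Assumption 3 with $\alpha=\alpha_c$. By Brownian scaling, inspection at integer times with this boundary gives $\mathrm{EFER}>\alpha$. The example uses an exactly calibrated boundary and frequent inspections, so it does not conflict with their experiments.

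The upper bounds rest on one decomposition. For each system, we condition on the last time its sample mean is above a curve slightly below $\mu_1$. After that time, the system is too low to matter. Before it, the sample mean is a driftless Brownian motion in the variable $1/t$, whatever the true mean may be. The systems that matter therefore form a shrinking family that is *deterministic* under the conditioning.

While this family is large, its average can be compared with a single Brownian motion, and the removal of its members is a second-order effect. Once it is small, system 1 carries enough weight in the average to make its own elimination much less likely.

### 4.2. Selecting the Best

Allowing unequal means turns the EFER bound into a selection guarantee.

**Corollary 1.** *There is an absolute constant $\alpha^*>0$ with the following property. Let $0<\alpha_0\le\alpha^*$ and $c=2\log(1/\alpha_0)$. Under Assumption 1, bi-PASS with boundary $g_c$ has $\mathrm{EFER}\le\alpha_0$ for every $k$. If the best system is unique and $t_\ell\to\infty$, then with probability at least $1-\alpha_0$ it is the only contender after finitely many inspections.*

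**Proof.** The process
$$\Lambda(t)=(t+1)^{-1/2}\exp\{W(t)^2/[2(t+1)]\} \tag{2}$$
is a martingale with $\Lambda(0)=1$ (Robbins 1970), and $\Lambda(t)\ge e^{c/2}$ exactly when $|W(t)|\ge g_c(t)$. By the maximal inequality for nonnegative martingales and symmetry, $W$ first exits through a given side with probability at most $e^{-c/2}/2$. After an upper exit, it reaches $-g_c$ with probability at most $\alpha_c$. Hence $\alpha_c\le(1+\alpha_c)e^{-c/2}/2$, and Theorem 1(a) gives $\mathcal E(g_c)\le e^{-c/2}$ for large $c$.

The set of contenders is eventually constant and nonempty. Sample means converge to true means and $g_c(t)/t\to0$, so by (1) all final contenders have the same mean. If a unique best system survives, it therefore survives alone. □

Thus no indifference zone is needed, and $c$ need not grow with $k$. The corollary makes no claim about running time.

## 5. An Explicit Guarantee for Out-of-Sync bi-PASS

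We now allow any error level and drop synchronization, at the price of a wider boundary.

**Assumption 3.** *At inspection $\ell=1,2,\ldots$, system $j$ has been simulated for a deterministic local time $t_{j\ell}>0$ that is nondecreasing in $\ell$. For some $\rho\ge1$, we have $t_{i\ell}\le\rho\, t_{j\ell}$ for all $i,j,\ell$.*

The estimated standard $\widehat\mu_\ell$ is now the average of $\mathcal B_j(t_{j\ell})/t_{j\ell}$ over the contenders. Any subset of the contenders may be inspected, and an inspected contender $i$ is eliminated if $\mathcal B_i(t_{i\ell})-t_{i\ell}\widehat\mu_\ell\le-g(t_{i\ell})$. Let $\Phi$ be the standard normal distribution function. Appendix A.4 proves the next result.

**Theorem 2.** *Let Assumptions 1 and 3 hold, let $\alpha_0\in(0,1)$, and put $z=\Phi^{-1}(1-\alpha_0/2)$. Let $h$ satisfy Assumption 2 with $\alpha(h)\le\alpha_0/2$. If*
$$g\ge\left[1+\rho\,(1+z^{-2})\right]h,$$
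*then, for every $k$, system 1 is eliminated with probability at most $\alpha_0$. In particular, $\mathrm{EFER}\le\alpha_0$.*

For example, since $\alpha_c\le e^{-c/2}$, the boundary $2.27\,g_{7.38}$ guarantees $\mathrm{EFER}\le0.05$ in the synchronized case. Deterministic local times with bounded ratios are also assumed in the asymptotic analysis of Pei et al. (2022). Theorem 2 holds for finite $k$ and infinitely many inspections, and it accounts for the effect of elimination on the standard.

## 6. Concluding Remarks

Learning the standard from the survivors has a statistical cost, but for the bi-PASS boundary that cost is of second order, uniformly in the size and configuration of the problem.

Some limitations remain. Our proofs of Theorem 1(a), Theorem 1(c), and Corollary 1 require very small error levels. At a conventional level such as $0.05$, the certified choice is the more conservative boundary of Theorem 2. We also do not treat estimated variance bounds or local times that depend on the output.

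## Appendix. Proofs

### A.1. Tools and a Representation

Write $\bar\Phi=1-\Phi$ and $\phi=\Phi'$. Let $\xi$ be the supremum of a countable jointly Gaussian family whose variances are at most $v$. We use the following standard facts.

- **(F1)** If the family is centered and $\xi<\infty$ almost surely, then $\mathrm E\xi<\infty$ and $\Pr\{\xi\ge\mathrm E\xi+x\}\le e^{-x^2/(2v)}$ for $x\ge0$ (Adler and Taylor 2007, Theorem 2.1.1).
- **(F2)** If $\Pr\{\xi\le x_0\}\ge\Phi(z)$, then $\Pr\{\xi\le x_0+x\}\ge\Phi(z+x/\sqrt v)$ for $x\ge0$ (Borell 1975).
- **(F3)** The function $x\mapsto\Phi^{-1}(\Pr\{\xi\le x\})$ is concave, whether or not the family is centered (Ehrhard 1983).
- **(F4)** Of two centered Gaussian families with equal variances, the one with larger covariances is at least as likely to stay at or below any given thresholds (Slepian 1962).
- **(F5)** For independent and identically distributed (i.i.d.) $V_j\ge0$, we have $\Pr\{n^{-1}\sum_{j\le n}V_j\ge x\text{ for some }n\}\le\mathrm EV_1/x$. This is Doob's inequality for the reverse martingale of averages.

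The procedure is unaffected by a common shift of the means, so take $\mu_1=0$. Put $s=1/t$ and
$$Y_j(s)=s\,\mathcal B_j(1/s),\qquad G(s)=s\,g(1/s),$$
both extended to $s=0$ by continuity. By time inversion, the sample means $Y_j$ are independent driftless Brownian motions started at $\mu_j\le0$, with variance parameters $\sigma_j^2$. The function $G$ is nondecreasing. Rule (1) becomes $Y_i\le\widehat\mu-G$, and *earlier inspections have larger $s$*.

**Lemma 1.** *Fix $\eta\ge0$ and define*
$$s_j=\inf\{s\ge0:Y_j(s)\ge-\eta G(s)\},\qquad Z_j(w)=\frac{Y_j(s_j+w)-Y_j(s_j)}{\sigma_j}.$$
*Then $s_1=0$, and $Z_1,\ldots,Z_k$ are independent standard Brownian motions, independent of $(s_1,\ldots,s_k)$. With $U_j(s)=\sigma_jZ_j(s-s_j)$, we have $U_1=Y_1$ and*
$$Y_j(s)<-\eta G(s)\quad(s<s_j),\qquad U_j(s)-\eta G(s)\le Y_j(s)\le U_j(s)\quad(s\ge s_j). \tag{3}$$

**Proof.** Each $s_j$ is a stopping time for $Y_j$, and it is finite because $Y_j$ hits zero. The strong Markov property and independence across systems give the distributional claims. Continuity gives $-\eta G(s_j)\le Y_j(s_j)\le0$, and (3) follows because $G$ is nondecreasing. □

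Write $\Pr^*$ and $\mathrm E^*$ for probability and expectation given $(s_1,\ldots,s_k)$. Relabeling the systems according to these times preserves the conditional law of the $Z_j$.

### A.2. Upper Bounds in Theorem 1

Fix $\eta\in(0,1/20]$ and $N=\lceil64/\eta^2\rceil$. Write $\alpha=\alpha(g)$ and $m=m(g)$, and define
$$F(x)=\Pr\{\tau\le x\},\quad F(\infty)=\alpha,\qquad u(T)=\inf_{t>T}\frac{g(t)^2}{2t},\quad u=u(0).$$
Considering $W$ at a single time shows that
$$u\ge\frac1{\pi m^2},\qquad \alpha\ge\bar\Phi(\sqrt{2u}). \tag{4}$$
Throughout this subsection, "$m$ is small" means that $m$ is below a positive threshold depending only on $\eta$. In particular, $m\le\eta/4$, and by (4) $u$ is as large as needed.

Relabel so that $0=s_1\le s_2\le\cdots\le s_k$, and let
$$A(s)=\{j:s_j\le s\}=\{1,\ldots,n(s)\}.$$
Put $T=1/s_N\in[0,\infty]$, with $s_N=\infty$ if $k<N$. Call an inspection *early* if $t\le T$, equivalently $n(s)\ge N$, and *late* otherwise. All these objects are deterministic under $\Pr^*$.

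Let $M_j=\sup_{w>0}|Z_j(w)|/G(w)$. These variables are i.i.d. with mean $m$, and $|U_j(s)|\le M_jG(s)$ for $j\in A(s)$. A sum $\sum_j\lambda_jM_j$ with $\lambda_j\ge0$ is the supremum of a centered Gaussian family with variances at most $\sum_j\lambda_j^2/(2u)$. Hence, by (F1),
$$\Pr{}^*\Big\{\sum_j\lambda_jM_j\ge m\sum_j\lambda_j+x\Big\}\le\exp\Big(-\frac{ux^2}{\sum_j\lambda_j^2}\Big),\qquad x\ge0. \tag{5}$$

We omit the argument $s$ when discussing a single inspection. By (3), for every $y\ge-\eta$,
$$|Q|\Big(\frac{\widehat\mu}G-y\Big)=\sum_{j\in Q}\Big(\frac{Y_j}G-y\Big)\le\sum_{j\in Q\cap A}\Big(\frac{U_j}G-y\Big). \tag{6}$$
When system 1 is eliminated, the left side is nonnegative at $y=1+Y_1/G$.

**Lemma 2.** *If $m$ is small, then*
$$\Pr{}^*\{\text{system 1 is eliminated early}\}\le F(2T)+e^{-(2-12\eta)u}.$$

**Proof.** We may assume that there is at least one early inspection.

*Step 1: The standard stays low.* Define
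$$\Gamma=\Big\{\sum_{j=2}^nM_j<\frac{\eta n}2\text{ for all }N\le n\le k\Big\},\qquad\Gamma_1=\{M_1\le2\}.$$
By (5),
$$\Pr{}^*(\Gamma^c)+\Pr{}^*(\Gamma_1^c)\le\sum_{n\ge N}e^{-u\eta^2n/16}+e^{-(2-m)^2u}\le2e^{-3u}. \tag{7}$$
Since $N\ge4/\eta$, on $\Gamma\cap\Gamma_1$ we have $\sum_{j\le n}M_j<\eta n$ for all $N\le n\le k$. We claim that on this event every early inspection satisfies
$$M_j>1-2\eta\ \text{ for all }j\in A\setminus Q,\qquad\widehat\mu<\eta G. \tag{8}$$

We argue by induction over the inspections. A system $j\in A\setminus Q$ was eliminated at an earlier inspection, at which it also belonged to $A$. At that inspection, (3) and the induction hypothesis give
$$-(M_j+\eta)G\le Y_j\le\widehat\mu-G<-(1-\eta)G.$$
Thus $M_j>1-2\eta$, and in particular $M_j>\eta$. Now (6) with $y=\eta$ yields
$$|Q|\Big(\frac{\widehat\mu}G-\eta\Big)\le\sum_{j\in Q\cap A}(M_j-\eta)\le\sum_{j\in A}(M_j-\eta)<0,$$
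which proves (8).

*Step 2: Reduction to a Gaussian process.* With $n=n(s)$, define
$$R(s)=\frac1n\sum_{j=2}^nU_j(s),\qquad D(s)=R(s)-\Big(1-\frac1n\Big)Z_1(s).$$
Let $D^*$ be the supremum of $D/G$ over the early inspections, and let
$$K=\max_{N\le n\le k}\frac2n\sum_{j=2}^nM_j\mathbf 1\{M_j>1-2\eta\}.$$
Note that $\Gamma$, $R$, and $K$ depend only on $Z_2,\ldots,Z_k$. On $\Gamma$, we have $K<\eta$, and $|R|\le\eta G/2$ at every early inspection.

Suppose that $\Gamma\cap\Gamma_1$ occurs and system 1 is eliminated early. We show that
$$D^*\ge1-K. \tag{9}$$
At the eliminating inspection, $y=1+Y_1/G\le\widehat\mu/G<\eta$. Hence $Y_1=\sigma_1Z_1<0$, so $Z_1\le Y_1$ and $D\ge R-(1-1/n)Y_1$.

If $y<-\eta$, then $D/G\ge-\eta/2+(1-1/N)(1+\eta)>1$.

If $y\ge-\eta$, the right side of (6) is nonnegative. Each $j\in A\setminus Q$ differs from 1 and, by (8), satisfies $M_j>1-2\eta$ and $U_j/G-y\ge-2M_j$. Therefore
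$$n\Big(\frac DG-1\Big)\ge\sum_{j\in A}\Big(\frac{U_j}G-y\Big)\ge-nK.$$
This proves (9) in both cases.

*Step 3: The main term.* Take early inspections $s\le s'$, and put $n=n(s)\le n'=n(s')$. Let $V=\sum_{j=2}^n\sigma_j^2(s-s_j)$, so that $0\le V\le(n-1)s$. Under $\Pr^*$, the process $D$ is centered Gaussian, with
$$\operatorname{Cov}(D(s),D(s'))=\frac{V+(n-1)(n'-1)s}{nn'}=\frac1n\Big[(n-1)s-\frac{(n-1)s-V}{n'}\Big].$$
This expression is nondecreasing in $n'$. It is therefore at least its value at $n'=n$, which is
$$\theta(s):=\operatorname{Var}D(s)=\frac{V+(n-1)^2s}{n^2}\in[s/2,\,s].$$

For a standard Brownian motion $B$, the process $B(\theta(\cdot))$ has the same variances as $D$. Its covariances $\min\{\theta(s),\theta(s')\}$ are no larger than those of $D$. Since $G(s)\ge G(\theta(s))$, (F4) and time inversion give
$$\Pr{}^*\{D^*>1\}\le\Pr\{B(w)>G(w)\text{ for some }w\ge s_N/2\}\le F(2T). \tag{10}$$

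*Step 4: The correction.* Fix $Z_2,\ldots,Z_k$ in $\Gamma$, and let $\widetilde\Pr$ denote probability over $Z_1$ alone. By (F3), $\psi(x)=\Phi^{-1}(\widetilde\Pr\{D^*\le x\})$ is concave. Because $D^*\le\eta/2+M_1$ and $m\le\eta/4$, Markov's inequality gives $\psi(\eta)\ge0$. Also $\psi<\infty$, because $D^*$ dominates a nondegenerate normal variable.

Let $0<\kappa\le\eta$ and $x=\psi(1-\kappa)\ge0$. Concavity gives
$$\psi(1)-x\le\frac{\kappa\,[x-\psi(\eta)]}{1-\kappa-\eta}\le2\kappa x.$$
Moreover, (5) gives
$$\bar\Phi(x)\le\widetilde\Pr\{M_1>1-3\eta/2\}\le e^{-(1-2\eta)^2u}.$$
There is a constant $C$, depending only on $\eta$, such that $2x\phi(x)\le C\,\bar\Phi(x)^{1-\eta}$ for all $x\ge0$. Consequently,
$$\widetilde\Pr\{1-\kappa<D^*\le1\}\le2\kappa x\phi(x)\le C\kappa\,e^{-(1-5\eta)u}.$$
Letting $\kappa\downarrow K$ and integrating over $\Gamma$, we obtain
$$\Pr{}^*\big(\Gamma\cap\{1-K\le D^*\le1\}\big)\le Ce^{-(1-5\eta)u}\,\mathrm E^*[K\mathbf 1_\Gamma]. \tag{11}$$

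Integrating the tail bound (5) for a single variable gives
$$\mathrm E^*\big[2M_2\mathbf 1\{M_2>1-2\eta\}\big]\le2e^{-(1-3\eta)^2u}+2\int_{1-3\eta}^\infty e^{-ux^2}dx\le b,$$
where $b=4e^{-(1-6\eta)u}\le1$. By (F5), $\Pr^*\{K\ge x\}\le b/x$, so
$$\mathrm E^*[K\mathbf 1_\Gamma]\le\int_0^1\min\{1,b/x\}\,dx=b\,[1+\log(1/b)]\le b(1+u).$$

Combining this with (7) and (9)–(11), the probability of early elimination is at most
$$F(2T)+2e^{-3u}+4C(1+u)e^{-(2-11\eta)u}.$$
For small $m$, the last two terms sum to at most $e^{-(2-12\eta)u}$. □

**Lemma 3.** *If $m$ is small and $T<\infty$, then*
$$\Pr{}^*\{\text{system 1 is eliminated late}\}\le\exp\Big\{-\Big(1+\frac1{2N}\Big)u(T)\Big\}.$$

**Proof.** Let $M_j'=\sup_{0<w<s_N}|Z_j(w)|/G(w)$. At a late inspection, $|U_j|\le M_j'G$ for all $j\in A$. Inequality (5) holds for the $M_j'$ with $u(T)$ in place of $u$. In particular,
$$\Pr{}^*\{M_1'>1+\eta\}\le e^{-(1+\eta)u(T)}\le e^{-(1+1/N)u(T)}.$$

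Suppose that $M_1'\le1+\eta$ and system 1 is eliminated late. Then $y=1+Y_1/G\ge-\eta$, so (6) applies. Put $S=Q\cap A$ and $p=|S|$, and note that $1\in S\subseteq\{1,\ldots,N-1\}$. From (6), $\sum_{j\in S}(U_j-Y_1)\ge pG$. Hence $p\ge2$ and
$$\frac{p-1}pM_1'+\frac1p\sum_{j\in S\setminus\{1\}}M_j'\ge1.$$
The weights sum to at most 2, and their squares sum to $1-1/p\le1-1/N$. For each fixed set $S$, the probability of this inequality is therefore at most
$$\exp\Big\{-\frac{(1-2m)^2}{1-1/N}\,u(T)\Big\}\le e^{-(1+1/N)u(T)}$$
when $m$ is small. A union bound gives a total of at most $2^Ne^{-(1+1/N)u(T)}$. This proves the lemma, since $u(T)\ge u$ is large. □

**Proof of Theorem 1(c).** Take $\eta=1/20$. Lemmas 2 and 3 give
$$\mathcal E(g)\le\alpha+e^{-1.4u}+e^{-(1+1/(2N))u}.$$
By (4), $\alpha\ge e^{-(1+o(1))u}$ as $m\to0$. The claim follows with $\gamma=1/(4N)$. □

**Proof of the upper bound in Theorem 1(a).** By the law of the iterated logarithm, $\sup_t|W(t)|/g_c(t)$ is finite and decreases to zero as $c\to\infty$. Thus $m(g_c)\to0$ by (F1) and dominated convergence. The martingale (2) and the single time $t=c^2$ give $\bar\Phi(g_c(c^2)/c)\le\alpha_c\le e^{-c/2}$, so
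$$\alpha_c=e^{-(1+o(1))c/2}. \tag{12}$$

We next show that the bound of Lemma 3 is at most $\alpha_c-F(2T)$. For $T<\infty$, put $L=c+\log(1+T)$ and $t'=c(T+1)$. Then $u(T)\ge L/2$ and, uniformly in $T$,
$$\frac{g_c(t')^2}{t'-2T}\le\frac{c+1}{c-2}\,[L+\log(c+1)]=(1+o(1))L.$$
For large $c$, the event $\{\tau>2T,\ W(2T)\le0\}$ has probability at least $1/4$. If it occurs and $W(t')-W(2T)\le-g_c(t')$, then $2T<\tau\le t'$. By independence of increments,
$$\alpha_c-F(2T)\ge\tfrac14\bar\Phi\big(\sqrt{(1+o(1))L}\big)\ge\exp\Big\{-\Big(1+\frac1{2N}\Big)u(T)\Big\}$$
for all $T<\infty$, once $c$ exceeds a threshold depending only on $\eta$. When $T=\infty$, there are no late inspections.

Adding Lemmas 2 and 3 and averaging over $(s_j)$ gives
$$\mathcal E(g_c)\le\alpha_c+e^{-(2-12\eta)c/2}$$
for large $c$. Since $\eta$ is arbitrary, (12) completes the proof. □

### A.3. Lower Bounds in Theorem 1

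Take zero means, unit variances, and $g=g_c$, so that $g\ge\sqrt c$. Define
$$T_0=c^2,\qquad T_1=c^2+c^3,\qquad a=\frac{\sqrt c}2\,\bar\Phi\Big(\frac{g(T_0)}{\sqrt{T_0}}\Big),$$
$$q=\Pr\{\tau=\infty,\text{ and }W(t)<-g(t)+a\text{ for some }t>T_0\}.$$
Let $P_{k,i}$ be the probability that system 1 is eliminated when there are $k$ systems and $t_\ell=\ell\,2^{-i}T_0$. By symmetry, $P_{k,i}$ equals the EFER.

**Lemma 4.** $\displaystyle\liminf_{i\to\infty}\liminf_{k\to\infty}P_{k,i}\ge\min\{1/2,\ \alpha_c+q\}$.

**Proof.** Fix $i$, and define constants recursively by
$$e_\ell=\mathrm E[W(t_\ell)\mid W(t_r)>b_r\text{ for all }r<\ell],\qquad b_\ell=e_\ell-g(t_\ell).$$
Each conditioning event has positive probability.

Construct the problems for all $k$ from one sequence $W_1,W_2,\ldots$. We claim that $t_\ell\widehat\mu(t_\ell)\to e_\ell$ almost surely as $k\to\infty$. Suppose this holds for all $r<\ell$, and fix $\varepsilon>0$. For large $k$, the set $Q(t_\ell)$ differs from
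$$\{j\le k:W_j(t_r)>b_r\text{ for all }r<\ell\}$$
only among systems with $|W_j(t_r)-b_r|\le\varepsilon$ for some $r<\ell$. By the strong law, the sum of $(1+|W_j(t_\ell)|)/k$ over these systems converges to a limit that vanishes as $\varepsilon\downarrow0$. Applying the strong law to the numerator and denominator of $\widehat\mu(t_\ell)$ proves the claim.

If $W_1(t_\ell)<b_\ell$ for some $\ell$, then system 1 is eliminated for all large $k$. Fatou's lemma gives
$$\liminf_{k\to\infty}P_{k,i}\ge\Pr\{W(t_\ell)<b_\ell\text{ for some }\ell\}. \tag{13}$$
If some $b_\ell\ge0$, the right side is at least $1/2$.

Otherwise, let $\nu$ be the first $\ell$ with $W(t_\ell)\le b_\ell$. Optional stopping gives
$$e_\ell\Pr\{\nu\ge\ell\}=\mathrm E[-W(t_\nu)\mathbf 1\{\nu<\ell\}]. \tag{14}$$
Because $-W(t_\nu)\ge-b_\nu>0$, the $e_\ell$ are nonnegative and nondecreasing.

We show that $e_\ell\ge a$ whenever $t_\ell>T_0$. This is clear if $e_\ell\ge\sqrt c/2$. If not, then $b_r\le-\sqrt c/2$ for all $r<\ell$. Since $T_0$ is an earlier inspection time, (14) gives
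$$e_\ell\ge\frac{\sqrt c}2\Pr\{\nu<\ell\}\ge\frac{\sqrt c}2\Pr\{W(T_0)\le-g(T_0)\}=a.$$
The right side of (13) is thus at least the probability that
$$W(t)<-g(t)+a\mathbf 1\{t>T_0\} \tag{15}$$
at some inspection time.

The times satisfying (15) form an open set, and the grids increase to a dense set. As $i\to\infty$, this probability therefore increases to the probability that (15) holds for some $t>0$. Since $g$ is smooth, $W$ almost surely goes strictly below $-g$ after touching it. The limiting event thus contains $\{\tau<\infty\}$, up to a null set, as well as the disjoint event defining $q$. □

**Proof of Theorem 1(b) and the lower bound in Theorem 1(a).** By Lemma 4, it suffices to show that $q>0$ for every $c$, and that $q\ge\alpha_c^{2+o(1)}$ as $c\to\infty$. Define
$$E=\{\tau>T_0,\ -g(T_0)/2<W(T_0)\le0\},\qquad\tau'=\inf\{t\ge T_0:W(t)\le-g(t)+a/2\}.$$
The probability of $E$ is positive and tends to $1/2$ as $c\to\infty$. By independence of increments,
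$$\Pr(E\cap\{\tau'\le T_1\})\ge\Pr(E)\,\bar\Phi\big(g(T_1)/c^{3/2}\big).$$

On this event, $T_0<\tau'<\tau$ and $W(\tau')=-g(\tau')+a/2$. Apply the maximal inequality to the martingale (2) from time $\tau'$ onward. The conditional probability of ever reaching $-g$ is at most
$$e^{-c/2}\Lambda(\tau')=\exp\Big\{-\frac{a\,g(\tau')-a^2/4}{2(\tau'+1)}\Big\}\le\exp\Big\{-\frac{a\sqrt c}{4(T_1+1)}\Big\}.$$
Therefore
$$q\ge\Pr(E)\;\bar\Phi\big(g(T_1)/c^{3/2}\big)\Big[1-\exp\Big\{-\frac{a\sqrt c}{4(T_1+1)}\Big\}\Big]>0.$$
As $c\to\infty$, each of the last two factors equals $e^{-(1+o(1))c/2}$. The result follows from (12). □

### A.4. Proof of Theorem 2

Apply Lemma 1 with $\eta=0$, and condition on $(s_j)$. The sets $A_\ell=\{j:s_j\le1/t_{j\ell}\}$ are then deterministic, decrease with $\ell$, and contain system 1. Relabel the other systems so that every $A_\ell$ is an initial segment of $1,\ldots,k$.

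Put $\varepsilon=z^{-2}$ and $H(s)=s\,h(1/s)$, and define
$$M_j^\pm=\sup_{w>0}\frac{\pm Z_j(w)}{H(w)}\ge0,\qquad V_j=\max\{M_j^+-1,0\}+\varepsilon\mathbf 1\{M_j^->1\}.$$
The $V_j$ are i.i.d., and $\Pr^*\{M_j^\pm>1\}\le\alpha_0/2=\bar\Phi(z)$. Considering single times shows that $H(w)/\sqrt w\ge z$ for all $w>0$. Hence (F2) gives $\Pr^*\{M_j^+>x\}\le\bar\Phi(xz)$ for $x\ge1$. Using $\bar\Phi(x)\le\phi(x)/z$ for $x\ge z$, we get
$$\mathrm E^*V_j\le\frac1z\int_z^\infty\bar\Phi(x)\,dx+\varepsilon\bar\Phi(z)\le2\varepsilon\bar\Phi(z)=\varepsilon\alpha_0.$$
By (F5), with conditional probability at least $1-\alpha_0$,
$$\sum_{j=1}^n(V_j-\varepsilon)<0\qquad\text{for all }1\le n\le k. \tag{16}$$
It remains to show that system 1 survives on this event.

Write $Y_{j\ell}=Y_j(1/t_{j\ell})$, $H_{j\ell}=h(t_{j\ell})/t_{j\ell}$, and $\bar H_\ell=\max_jH_{j\ell}$. Assumptions 2 and 3 imply $\bar H_\ell\le\rho H_{j\ell}$ for every $j$. By (3), $Y_{j\ell}<0$ for $j\notin A_\ell$, and
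$$-M_j^-H_{j\ell}\le Y_{j\ell}\le M_j^+H_{j\ell}\qquad\text{for }j\in A_\ell.$$

We prove by induction that
$$\widehat\mu_\ell<(1+\varepsilon)\bar H_\ell. \tag{17}$$
If (17) holds at an inspection that eliminates some $j\in A_\ell$, then
$$Y_{j\ell}<(1+\varepsilon)\bar H_\ell-[1+\rho(1+\varepsilon)]H_{j\ell}\le-H_{j\ell},$$
so $M_j^->1$ and $V_j\ge\varepsilon$.

Now assume (17) at all inspections before $\ell$, and let $Q_\ell$ be the set of contenders. Because the sets $A_\ell$ decrease, every $j\in A_\ell\setminus Q_\ell$ has $V_j\ge\varepsilon$. Consequently, by (16),
$$\sum_{j\in Q_\ell}\Big(\frac{Y_{j\ell}}{\bar H_\ell}-1-\varepsilon\Big)\le\sum_{j\in Q_\ell\cap A_\ell}(M_j^+-1-\varepsilon)\le\sum_{j\in A_\ell}(V_j-\varepsilon)<0.$$
This is (17). Eliminating system 1 would therefore force $V_1\ge\varepsilon$, contradicting (16) with $n=1$. □
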